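# Gaussian Approximation and Oracle Efficiency for Functional Moving Averages without a Decay Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Simultaneous inference is studied for the mean of a functional moving average observed with noise on a grid. No summability, decay rate or common eigenbasis is required of the moving average operators. Suppose that the curves have mean square smoothness $\nu$, that the i.i.d. innovations satisfy an $L^r$–$L^2$ moment equivalence, and that the variance of the partial sums grows at least linearly. If $r>2+1/\nu$, the maximal standardized deviation of the sample mean has a Gaussian approximation with polynomial error, uniformly over the operators. With suitable knots the B-spline estimator is oracally efficient, and the confidence band built from the true covariance is asymptotically correct. If $r<2+1/\nu$, coverage can tend to zero along a subsequence even for fully observed curves. A data-driven band is proved correct under power-law memory with an unknown exponent that may vary along the curve. Some restriction on the memory is shown to be necessary for that last step.

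**Key words and phrases:** B-spline, functional moving average, long memory, oracle efficiency, simultaneous confidence band.

## 1. Introduction

A functional time series is a sequence of random curves $\eta_t(\cdot)=m(\cdot)+\xi_t(\cdot)$ on $[0,1]$, with mean function $m$ and stationary centered fluctuations $\xi_t$. The recorded data are

$$Y_{tj}=m(j/N)+\xi_t(j/N)+\sigma(j/N)\varepsilon_{tj},\qquad 1\le t\le n,\ 1\le j\le N. \tag{1.1}$$

A simultaneous confidence band (SCB) for $m$ allows hypotheses on the whole curve to be tested. Bands for independent curves were given by Degras (2011) and Cao et al. (2012). The required sampling frequency was determined by Cai and Yuan (2011) and Berger et al. (2023).

Li and Yang (2023) treated the functional moving average

$$\xi_t=\sum_{s=0}^\infty A_s\zeta_{t-s}, \tag{1.2}$$

with i.i.d. innovations $\zeta_t$ and linear operators $A_s$. They proved that a B-spline estimator is oracally efficient, meaning equivalent to the average of the unobserved curves, and derived an SCB. Their operators are diagonal in one basis and decay geometrically, and their innovations have more than four moments.

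Other supremum norm results also rest on short memory. Račkauskas and Suquet (2010) assume summable operator norms, and Dette et al. (2020) assume mixing. Cai and Hu (2024) cover sparse to dense random designs, with physical dependence of order $s^{-3}$ or smaller. Bastian and Kutta (2026) avoid a functional central limit theorem and allow missing data, but need geometric decay. Long memory curves have been studied in Hilbert norms for coefficients of power-law type, see Characiejus and Račkauskas (2013), Düker (2018) and Li et al. (2020). Zhai et al. (2026) treat maximal errors of sample covariances for Gaussian long memory vectors.

For scalar series none of this structure is needed. By Ibragimov (1962), standardized sums of a linear process are asymptotically normal as soon as the coefficients are square summable and the variance diverges, see also Peligrad and Utev (2006). In infinite dimensions, weak convergence can fail without summability (Merlevède et al. (1997)).

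This paper shows that the approximation needed for an SCB nevertheless holds without any decay condition. The assumptions are moment equivalence of order $r$, smoothness $\nu$ of a single curve, at least linear growth of the variance, and $r>2+1/\nu$. The number $2+1/\nu$ cannot be lowered. The theorems also give the corresponding threshold for slower variance growth and for restricted memory. To my knowledge, no earlier result gives a band for (1.2) with unrestricted coefficients.

Section 2 states the main results, and Section 3 gives the decompositions behind them. Section 4 constructs a data-driven band under an additional power-law assumption. Section 5 contains examples and Section 6 concludes. Proofs are in the Appendix.

## 2. Main results

In (1.2), each $(A_s\zeta_0)(x)$ is a centered random variable, and the series converges in mean square for each $x$. Write $\|U\|_r=(\mathbb E|U|^r)^{1/r}$ and

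$$S_n=\sum_{t=1}^n\xi_t,\qquad v_n(x)=\|S_n(x)\|_2,\qquad G_n(x,x')=n^{-1}\operatorname{Cov}\{S_n(x),S_n(x')\}.$$

For a function $g$ from $[0,1]$ to a Hilbert space, $|g|_\nu$ is its Hölder norm of order $\nu>0$. This is the sum of the supremum norms of the derivatives of orders $0,\dots,\lceil\nu\rceil-1$ and the Hölder seminorm, of order $\nu-\lceil\nu\rceil+1$, of the last one. Random functions are regarded as $L^2(\mathbb P)$-valued, so $|\xi_0|_\nu$ depends only on the covariance of one curve.

Let $B_{1,p},\dots,B_{J+p,p}$ be the B-splines of order $p$ with $J$ equally spaced interior knots. Let $\hat\eta_t$ be the least squares fit to $Y_{t1},\dots,Y_{tN}$ in their span. The infeasible and the spline estimators are

$$\bar m=n^{-1}\sum_{t=1}^n\eta_t,\qquad \hat m=n^{-1}\sum_{t=1}^n\hat\eta_t. \tag{2.1}$$

The assumptions are as follows.

**(A1)** $|m|_{p^*}<\infty$ for some $p^*>0$.

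**(A2)** The function $\sigma$ is bounded. The $\varepsilon_{tj}$ are independent and centered, with $\sup_{t,j}\mathbb E|\varepsilon_{tj}|^{r_2}<\infty$ for some $r_2\ge2$.

**(A3)** There are $r>2$ and $C_1$ such that $\|U\|_r\le C_1\|U\|_2$ for every finite linear combination $U$ of the variables $(A_s\zeta_0)(x)$, $s\ge0$, $x\in[0,1]$.

**(A4)** $|\xi_0|_\nu\le C_2$ for some $\nu>1/r$. There are $c_0,h>0$ and $n_0\ge2$ such that $\inf_xv_n(x)\ge c_0n^h$ for $n\ge n_0$.

**(A5)** For some $H\in[\max(h,1/2),1]$, one has $|S_L|_\nu\le C_3L^H$ for all $L\ge1$, and

$$r>2+2(H-h)/\nu. \tag{2.2}$$

**(A6)** $p\ge\max(2,p^*,\nu)$, $J\to\infty$, $J/N\to0$, and $e_n=o(n^{h-1}\log^{-1/2}n)$, where

$$e_n=J^{-p^*}+n^{H-1}J^{-\nu}\log^{1/2}J+\Big(\frac{J\log J}{nN}\Big)^{1/2}+J(nN)^{1/r_2-1}\log J.$$

By Burkholder's inequality, (A3) holds if the variables concerned lie in the closed span of standardized scores that have bounded $r$-th moments and are independent or martingale differences. A sub-Gaussian analogue is used by Dette and Hu (2026). Assumption (A4) permits rough curves. With $h=1/2$ it says that $G_n(x,x)$ stays away from zero, while $h<1/2$ admits antipersistence. Under (A3) and (A4) the curves have continuous versions, which are used throughout.

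**Remark 1.** The bound on $|S_L|_\nu$ in (A5) always holds with $H=1$, by the triangle inequality. For $H=1$ and $h=1/2$, Assumption (A5) is therefore just

$$r>2+1/\nu.$$

In particular, three moments suffice when $\nu>1$. If $r\ge2+2/\nu$, every $h>0$ is allowed.

Let $\varphi_n$ be the continuous centered Gaussian process whose covariance is the correlation function of $S_n$. Let $Q_{n,1-\alpha}$ be the $(1-\alpha)$-quantile of $\|\varphi_n\|_\infty$. Define

$$T_n=\sup_{x\in[0,1]}\frac{n^{1/2}|\bar m(x)-m(x)|}{G_n(x,x)^{1/2}},\qquad \rho=\frac12-\frac1r,\qquad \kappa=\min\Big\{\rho-\frac{H-h}{r\nu},\ \frac{\rho h}{H}\Big\}.$$

Condition (2.2) is equivalent to $\kappa>0$.

**Theorem 1.** *Under Assumptions (A3)–(A5), for $n\ge n_0$,*

$$\sup_{z\in\mathbb R}\big|\mathbb P(T_n\le z)-\mathbb P(\|\varphi_n\|_\infty\le z)\big|\le Cn^{-\kappa/5},$$

*where $C$ depends only on the constants in these assumptions.*

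The next result shows that the spline estimator can replace $\bar m$.

**Theorem 2.** *Under Assumptions (A1)–(A6), as $n\to\infty$,*

$$\mathbb E\|\hat m-\bar m\|_\infty=O(e_n+n^{h-1-\kappa}\log n)=o(n^{h-1}\log^{-1/2}n).$$

For $h=1/2$ the two estimators thus differ by $o_p(n^{-1/2})$, however slowly $\bar m$ converges.

**Corollary 1.** *Under Assumptions (A1)–(A6), for every $\alpha\in(0,1)$, the band*

$$\hat m(x)\pm n^{-1/2}G_n(x,x)^{1/2}Q_{n,1-\alpha},\qquad x\in[0,1], \tag{2.3}$$

*covers $m$ with probability tending to $1-\alpha$.*

The threshold in (2.2) cannot be lowered.

**Theorem 3.** *Let $0<h<H$, $1/2\le H\le1$ and $\max(2,1/\nu)<r<2+2(H-h)/\nu$. There is a process (1.2), with diagonal operators and i.i.d. symmetric scores, that satisfies (A3), (A4) and $|S_L|_\nu\le C_3L^H$ for all $L$, and for which*

$$\liminf_{n\to\infty}\mathbb P(T_n\le Q_{n,1-\alpha})=0\qquad\text{for every }\alpha\in(0,1).$$

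In the diagonal model, moment equivalence can be traded for decay of the principal components.

**(A3′)** $\zeta_t=\sum_k\zeta_{tk}\phi_k$ and $A_s\phi_k=a_{sk}\phi_k$, with $\sum_sa_{sk}^2=1$. The scores $\zeta_{0k}$ are centered and uncorrelated, with unit variance. For some $\nu\ge1$, $\omega>0$ and $r>2+2\omega$,

$$\sup_k\mathbb E|\zeta_{0k}|^r<\infty,\qquad\sum_k|\phi_k|_\nu<\infty,\qquad\sum_{k>K}\|\phi_k\|_\infty=O(K^{-1/(2\omega)}).$$

Moreover, $\liminf_n\inf_xG_n(x,x)>0$.

**Proposition 1.** *Theorems 1 and 2 and Corollary 1 hold with (A3)–(A5) replaced by (A3′), and with $H=1$, $h=1/2$, $\kappa=\min\{(2+2\omega)^{-1}-r^{-1},\rho/2\}$.*

**Remark 2.** Assumptions (A4) and (A5′) of Li and Yang (2023) imply (A3′) with $\nu=p^*$. Their knot condition, with $\beta_2>1/r_2$ as in their Lemma A.4, implies (A6). Proposition 1 thus deletes their condition $|a_{sk}|\le C\rho_a^s$ and lowers their moment requirement from $r>4+2\omega$ to $r>2+2\omega$. Under geometric decay, $G_n$ is within $O(1/n)$ of their long-run covariance, and (2.3) is asymptotically their band.

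**Remark 3.** Let $H=1$, $h=1/2$, $\nu\ge p^*$ and $r_2\ge2+1/p^*$. If $N\ge n^{1/(2p^*)+\epsilon}$ for some $\epsilon>0$, then $J\asymp n^{1/(2p^*)+\epsilon/3}$ satisfies (A6). The exponent $1/(2p^*)$ is already necessary for root-$n$ estimation from independent curves (Berger et al. (2023)). The knot condition of Li and Yang (2023) forces $N\gg n^{1/2+1/(2p^*)}$.

## 3. Decomposition

Let $\Pi$ map a vector in $\mathbb R^N$, or a function evaluated at the design points, to its least squares spline. Put $\boldsymbol\varepsilon_t=\{\sigma(j/N)\varepsilon_{tj}\}_{j=1}^N$, and let $\bar{\boldsymbol\varepsilon}$ be the average of these vectors. Then

$$\hat m-\bar m=(\Pi m-m)+n^{-1}(\Pi S_n-S_n)+\Pi\bar{\boldsymbol\varepsilon}. \tag{3.1}$$

A second decomposition takes the place of truncating the moving average. Let $\tau$ be the shift that replaces every $\zeta_s$ by $\zeta_{s+1}$. Let $\mathcal E_0$ be the $L^2$-closed span of the variables in (A3), and put $\mathcal E_s=\tau^s\mathcal E_0$ and $\mathcal K=\bigoplus_{s\in\mathbb Z}\mathcal E_s$. Denote by $P_s$ the orthogonal projection onto $\mathcal E_s$. Every $U\in\mathcal K$, in particular $S_n(x)$, is the sum of the independent centered variables $P_sU$.

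Define $M_L=L^{-1}\sum_{i=0}^{L-1}\tau^i$, so that $M_L-M_{2L}=M_L(1-\tau^L)/2$. Let $L_n$ be the largest power of two not exceeding $n$. Telescoping gives

$$S_n=\sum_{L=1,2,4,\dots,L_n}M_Lg_L, \tag{3.2}$$

where $g_{L_n}=S_n$ and, for $L<L_n$,

$$g_L=\tfrac12(S_n-\tau^LS_n)=\tfrac12(S_L-\tau^nS_L).$$

The two expressions for $g_L$, together with $n<2L_n$, give two bounds valid for all terms of (3.2):

$$\|g_L(x)\|_2\le v_n(x),\qquad|g_L|_\nu\le2C_3L^H. \tag{3.3}$$

These explain (2.2). Averaging over $L$ shifts reduces the Lyapunov ratio of order $r$ to $L^{-\rho}$. By (3.3), the supremum over $x$ costs only a factor $(L^H/n^h)^{1/(r\nu)}$. At $L=n$ the product tends to zero exactly when (2.2) holds.

The idea that near invariance under the shift spreads out the weights is due to Ibragimov (1962). Dyadic decompositions of partial sums are also classical, see Peligrad and Utev (2005). The step added here is to balance averaging in time against smoothness in $x$ separately at each scale.

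## 4. Implementation

Like Corollary 1 of Li and Yang (2023), the band (2.3) involves unknown second moments. Without a restriction on the memory they cannot be replaced by estimates. The following fact is in the spirit of Pötscher (2002).

**Proposition 2.** *Let $\alpha<1/2$. Consider the models in which $\sigma=0$, $m$ and $\xi_t$ are constant in $x$, and $\xi_t$ is stationary Gaussian with a spectral density bounded below by one. No sequence of intervals $I_n$ computed from the data satisfies, in each of these models, both $\liminf_n\mathbb P(m\in I_n)\ge1-\alpha$ and $\operatorname{length}(I_n)\to0$ in probability.*

These models have the form (1.2) by the Wold decomposition, and they satisfy (A1)–(A5). The following condition is therefore added.

**(A7)** There are $\chi>0$, $\bar d<1/2$, a function $d:[0,1]\to[-1/2,\bar d]$, and a kernel $\Gamma$ with $\Gamma(x,x)$ bounded away from zero and infinity, such that for all integers $b,u\ge1$,

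$$\sup_{x,x'}\big|b^{-d(x)-d(x')}G_b(x,x')-\Gamma(x,x')\big|\le Cb^{-\chi},\qquad\sup_x\sum_{s\ge u}\|(A_s\zeta_0)(x)\|_2^2\le Cu^{-\chi}.$$

In addition, $n^\chi\le J\le N^{1-1/r_2-\chi}$.

### 4.1 Knots selection

The knots can be chosen without knowing $d$. For example, let $N\asymp n$, $p=p^*=\nu=4$ and $h=1/2$. Then $J\asymp N^{1/4}$ satisfies (A6) with $H=1$, and satisfies the knot condition in (A7) for small $\chi$.

### 4.2 Covariance estimation

Put $B=\lceil\exp(\log^{1/2}n)\rceil$. For $b\in\{B,2B\}$ and $l=\lfloor n/b\rfloor$, define

$$\hat\delta_{i,b}=b^{-1/2}\sum_{t=(i-1)b+1}^{ib}(\hat\eta_t-\hat m),\qquad\hat G_b(x,x')=l^{-1}\sum_{i=1}^l\hat\delta_{i,b}(x)\hat\delta_{i,b}(x').$$

The variance is extrapolated from two block lengths, an idea used for scalar series by Hall et al. (1998):

$$\hat d(x)=\frac12\log_2\frac{\hat G_{2B}(x,x)}{\hat G_B(x,x)},\qquad\hat V_n(x)=(n/B)^{2\hat d(x)}\hat G_B(x,x).$$

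### 4.3 Estimating the percentile

For i.i.d. standard normal $Z_i$ independent of the data, let

$$\hat\varphi(x)=\sum_iZ_i\hat\delta_{i,B}(x)\Big/\Big\{\sum_i\hat\delta_{i,B}^2(x)\Big\}^{1/2}.$$

Let $\hat Q_{1-\alpha}$ be the conditional $(1-\alpha)$-quantile of $\max_{0\le k\le n}|\hat\varphi(k/n)|$.

**Theorem 4.** *Under Assumptions (A1)–(A7), for every $\alpha\in(0,1)$, the band*

$$\hat m(x)\pm n^{-1/2}\hat V_n(x)^{1/2}\hat Q_{1-\alpha},\qquad x\in[0,1],$$

*covers $m$ with probability tending to $1-\alpha$.*

## 5. Examples

**Case 1.** The model of Li and Yang (2023) satisfies the two displayed bounds of (A7) with $d\equiv0$. The space-varying memory model $(A_sf)(x)=(s+1)^{d(x)-1}f(x)$ of Characiejus and Račkauskas (2013) satisfies them too, by comparison of sums with integrals. Here $d$ should range over a compact subset of $(0,1/2)$, and $\operatorname{Var}\zeta_0(x)$ should be bounded away from zero and infinity. Under the remaining assumptions, one procedure covers both models.

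**Case 2.** Theorem 1 applies where the standardized process has no continuous limit. Take $\phi_1(x)=\cos\pi x$ with long memory scores and $\phi_2\equiv1$ with independent scores. Then, for some $\lambda_n\to\infty$,

$$\varphi_n(x)=\frac{Z_1\lambda_n\cos\pi x+Z_2}{(\lambda_n^2\cos^2\pi x+1)^{1/2}}.$$

One has $|\varphi_n(x)|\to|Z_1|$ for every $x\ne1/2$, but $\|\varphi_n\|_\infty\to(Z_1^2+Z_2^2)^{1/2}$. The critical value $1.96$ suggested by the dominant component gives limiting coverage $1-e^{-1.96^2/2}\approx0.85$, whereas $Q_{n,0.95}$ gives $0.95$. This case is not covered by (A7).

## 6. Concluding remarks

Under (A3) and (A4), Gaussian calibration of the band requires only a balance between moments and smoothness, and no decay of the operators. Equality in (2.2) is left open. Neither the exponent $\kappa/5$ nor the block length $B$ is claimed to be optimal, and finite sample performance is not studied. The proofs use linearity, so they do not supersede results for nonlinear short memory series or random designs.

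## Appendix

### A.1 Preliminaries

Constants $c,C>0$ may change from line to line. Write $|y|_\infty$ for the maximum norm of a vector, $\mathbb D$ for the dyadic rationals in $[0,1]$, $x_{(j)}=2^{-j}\lfloor2^jx\rfloor$, and $\nu_1=\min(\nu,1)>1/r$.

By (A3) and the Marcinkiewicz–Zygmund and Minkowski inequalities,

$$\|U\|_r\le C\|U\|_2,\qquad U\in\mathcal K. \tag{A.1}$$

If $\|W(x)-W(x')\|_r\le R|x-x'|^{\nu_1}$, Kolmogorov's chaining argument gives a continuous version of $W$ with

$$\Big\|\sup_x|W(x)-W(x_{(j)})|\Big\|_r\le CR\sum_{i>j}2^{i/r-i\nu_1}\le CR\,2^{-j(\nu_1-1/r)}. \tag{A.2}$$

**Lemma A.1.** *Let $K\ge3$.*

*(a) (Tropp (2016), Theorem I, for diagonal matrices.) For independent centered $X_s\in\mathbb R^K$ whose sum converges in $L^2$,*

$$\Big\|\big|\textstyle\sum_sX_s\big|_\infty\Big\|_2\le C\Big(\log K\,\max_i\sum_s\mathbb EX_{si}^2\Big)^{1/2}+C\log K\,\big\|\max_s|X_s|_\infty\big\|_2.$$

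*(b) (Chernozhukov et al. (2014), Theorem 2.1.) A separable centered Gaussian process $Z$ with unit variances and a.s. finite supremum satisfies $\mathbb P(|\sup Z-z|\le\epsilon)\le4\epsilon(\mathbb E\sup Z+1)$ for all $z$ and $\epsilon>0$.*

*(c) (Chernozhukov et al. (2015), Theorem 2.) Let two centered Gaussian vectors in $\mathbb R^K$ have unit variances, and let $\Delta$ be the largest absolute difference between their covariances. The Kolmogorov distance between their maxima is at most $C\Delta^{1/3}\{1\vee\log(K/\Delta)\}^{2/3}$.*

Absolute values are handled by adjoining the negative of each coordinate.

**Lemma A.2.** *Let $T$ be a linear map of norm at most $\lambda$ from a Hilbert space to some $L^r(\mu)$. Let $g$ map $[0,1]$ into that Hilbert space, with $|g|_\nu\le R$ and $r\nu>1$. If $w(x)\ge\max\{\|g(x)\|,V\}$ for a constant $V>0$, then*

$$\Big\|\sup_{x\in\mathbb D}\frac{|Tg(x)|}{w(x)}\Big\|_{L^r(\mu)}\le C\lambda\min\{R/V,\ (R/V)^{1/(r\nu)}\}.$$

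PROOF. Fix a power of two $q\ge\max(\nu,1)$. Let $I_j$ interpolate by a polynomial of degree $q$ on each dyadic interval of length $2^{-j}$, at the nodes $i/(q2^j)$. Taylor's formula gives $\sup_x\|g(x)-I_jg(x)\|\le CR2^{-j\nu}$.

Since $(I_{j+1}-I_j)g=I_{j+1}(g-I_jg)$, the supremum of $|T(I_{j+1}-I_j)g|$ is at most a constant times the maximum of $|T(g-I_jg)|$ over $O(2^j)$ nodes. Its $L^r$ norm is thus at most $C\lambda R2^{j/r-j\nu}$. Each $x\in\mathbb D$ is a node for all large $j$, so summation gives

$$\Big\|\sup_{x\in\mathbb D}|T(g-I_kg)(x)|\Big\|_{L^r(\mu)}\le C\lambda R\,2^{k/r-k\nu}. \tag{A.3}$$

If $R\le V$, take $k=0$ and note that $\sup_x|TI_0g(x)|$ has norm at most $C\lambda R$.

If $R>V$, take the least $k$ with $R2^{-k\nu}\le V$. Then $\|I_kg(x)\|\le Cw(x)$. On each of the $2^k$ intervals, $I_kg$ takes values in a space of dimension at most $q+1$. For an orthonormal basis $(u_i)$ of that space, the Cauchy–Schwarz inequality gives

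$$|TI_kg(x)|\le\|I_kg(x)\|\Big(\sum_i|Tu_i|^2\Big)^{1/2}.$$

Hence $\sup_x|TI_kg(x)|/w(x)$ has norm at most $C\lambda2^{k/r}$. By (A.3), so does $\sup_x|T(g-I_kg)(x)|/V$. Finally, $2^k\le2(R/V)^{1/\nu}$. ∎

**Lemma A.3.** *Under (A3)–(A5), for $n\ge n_0$,*

$$\Big\{\sum_s\mathbb E\sup_{x\in\mathbb D}\frac{|P_sS_n(x)|^r}{v_n(x)^r}\Big\}^{1/r}\le Cn^{-\kappa}\log n. \tag{A.4}$$

*If $\ell$ is a finite linear combination of point evaluations with $|\ell f|\le\delta|f|_\nu$ for all real functions $f$, then*

$$\|\ell S_n\|_2\le C\delta n^H,\qquad\Big(\sum_s\mathbb E|P_s\ell S_n|^r\Big)^{1/r}\le C\delta n^{H-\rho}. \tag{A.5}$$

PROOF. For $U\in\mathcal K$ one has $P_sM_LU=L^{-1}\sum_{i<L}\tau^iP_{s-i}U$. Therefore $\|P_sM_LU\|_2\le L^{-1/2}\|U\|_2$. Also $\sum_s\|P_sM_LU\|_2^2=\|M_LU\|_2^2\le\|U\|_2^2$. With (A3), these give

$$\Big(\sum_s\mathbb E|P_sM_LU|^r\Big)^{1/r}\le C_1L^{-\rho}\|U\|_2. \tag{A.6}$$

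Thus $\mathcal T_LU=(P_sM_LU)_s$ maps $\mathcal K$ into $L^r(\mathbb Z\times\Omega)$ with norm at most $C_1L^{-\rho}$.

Apply Lemma A.2 to $\mathcal T_L$ and $g_L$, with $w=v_n$ and $V=c_0n^h$, as (3.3) permits. By (3.2), the left side of (A.4) is at most

$$C\sum_LL^{-\rho}\min\{L^Hn^{-h},\ (L^Hn^{-h})^{1/(r\nu)}\}. \tag{A.7}$$

Put $\vartheta=\max\{1/(r\nu),\rho/H\}\le1$. The minimum is at most $(L^Hn^{-h})^\vartheta$. Since $H\vartheta\ge\rho$ and $L\le n$, each of the $O(\log n)$ terms is at most $n^{-\rho+(H-h)\vartheta}=n^{-\kappa}$. This proves (A.4).

Taking inner products with unit vectors shows that $\|\ell g\|_2\le\delta|g|_\nu$ for $\mathcal K$-valued $g$. This gives the first bound in (A.5). The second follows from (3.2), (3.3) and (A.6), because $H>\rho$ and hence $\sum_LL^{H-\rho}\le Cn^{H-\rho}$. ∎

The next lemma is a variant of the approximations of Chernozhukov et al. (2013) and uses their smoothing method. A proof is included because third moments may be infinite.

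**Lemma A.4.** *Let $X_s\in\mathbb R^K$, $s\in\mathbb Z$, $K\ge3$, be independent and centered. Suppose that $\sum_s\mathbb EX_{si}^2=1$ for each $i$, and $\sum_s\mathbb E|X_s|_\infty^r\le\Lambda^r$ for some $r>2$. If $Z$ is centered Gaussian with the covariance of $\sum_sX_s$, then*

$$\sup_z\Big|\mathbb P\Big(\max_i\sum_sX_{si}\le z\Big)-\mathbb P\big(\max_iZ_i\le z\big)\Big|\le C_r\Lambda^{1/4}\log^2K.$$

PROOF. Put $\epsilon=\Lambda^{1/4}$, $\beta=\epsilon^{-1}\log K$ and $a=\min(r,3)$. One may assume that $\epsilon\log^2K$ is below a small constant depending on $r$.

Let $Z_s$ be independent Gaussian vectors with the covariances of the $X_s$. Then $\mathbb E|Z_{si}|^a\le C\,\mathbb E|X_{si}|^a$ and $\mathbb E|Z_s|_\infty^r\le C(\log K)^{r/2}\mathbb E|X_s|_\infty^r$. Hölder's inequality gives $\sum_s\mathbb E|X_{si}|^a\le\Lambda^{r(a-2)/(r-2)}\le\Lambda$. Consequently,

$$\max_i\sum_s\mathbb E(|X_{si}|^a+|Z_{si}|^a)\le C\Lambda,\qquad\beta^r\sum_s\mathbb E(|X_s|_\infty^r+|Z_s|_\infty^r)\le C(\epsilon^3\log^{3/2}K)^r\le\epsilon. \tag{A.8}$$

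Let $F(y)=\beta^{-1}\log\sum_ie^{\beta y_i}$ and $\pi_i(y)=e^{\beta y_i}/\sum_ke^{\beta y_k}$. Choose a smooth nonincreasing $\psi$ that equals one up to $z+\epsilon$, vanishes beyond $z+2\epsilon$, and has $|\psi^{(k)}|\le C\epsilon^{-k}$ for $k\le3$. Since $0\le F(y)-\max_iy_i\le\epsilon$, the function $\Psi=\psi\circ F$ satisfies

$$1\{\max_iy_i\le z\}\le\Psi(y)\le1\{\max_iy_i\le z+2\epsilon\}. \tag{A.9}$$

The $k$-th derivative of $F$ in direction $u$ is $\beta^{k-1}$ times the $k$-th cumulant of $(u_i)$ under the weights $\pi_i(y)$. Hence

$$|\partial_u^k\Psi(y)|\le C(\log K)^{-1}\beta^k\sum_i\pi_i(y)|u_i|^k,\qquad k=2,3.$$

If $\beta|u|_\infty\le1$, then $e^{-2}\le\pi_i(y+u)/\pi_i(y)\le e^2$. Use the third derivative in this case and the second derivative otherwise. The remainder of the second order expansion of $\Psi(y+u)$ at $y$ is then at most

$$C(\log K)^{-1}\Big\{\beta^3\sum_i\pi_i(y)|u_i|^a+\beta^r|u|_\infty^r\Big\}. \tag{A.10}$$

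Restrict $s$ to a finite set. Independently for each $s$, let $V_s$ equal $X_s$ with probability $\theta$ and $Z_s$ otherwise. Put $V=\sum_sV_s$ and $V^{(s)}=V-V_s$. Then

$$\frac d{d\theta}\mathbb E\Psi(V)=\sum_s\mathbb E\{\Psi(V^{(s)}+X_s)-\Psi(V^{(s)}+Z_s)\}.$$

Terms of order at most two cancel. By (A.8), $\mathbb P(\beta|V_s|_\infty\le1)\ge1/2$, so independence gives $\mathbb E\pi_i(V^{(s)})\le2e^2\,\mathbb E\pi_i(V)$. The weights sum to one, so (A.8) and (A.10) bound the derivative in absolute value by

$$C(\log K)^{-1}(\beta^3\Lambda+\epsilon)\le C\epsilon\log^2K.$$

Integrate over $\theta\in[0,1]$ and let the finite set increase to $\mathbb Z$. The result follows from (A.9) and Lemma A.1(b). ∎

**Lemma A.5.** *Let $p\ge\max(2,\nu)$, $J\to\infty$ and $J/N\to0$. For large $n$, real continuous $f$ and $0<a\le p$,*

$$\|\Pi f-f\|_\infty\le C\min\Big\{J^{-a}|f|_a,\ \sup_{|x-x'|\le1/J}|f(x)-f(x')|\Big\}, \tag{A.11}$$

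$$|(\Pi f-f)(x)-(\Pi f-f)(x')|\le CJ^{-\nu}(J|x-x'|)^{\nu_1}|f|_\nu. \tag{A.12}$$

*Under (A2), if $\mathbf e$ is the average of $k$ of the vectors $\boldsymbol\varepsilon_t$, then*

$$\big(\mathbb E\|\Pi\mathbf e\|_\infty^2\big)^{1/2}\le C\Big(\frac{J\log J}{kN}\Big)^{1/2}+CJ(kN)^{1/r_2-1}\log J. \tag{A.13}$$

PROOF. The inverse of the empirical Gram matrix of the B-splines has row sum norm $O(J)$, see Lemma A.3 of Cao et al. (2012). Only $J/N\to0$ is needed for this, since that matrix is a banded $O(1/N)$ perturbation of the $L^2$ Gram matrix. Hence

$$\|\Pi y\|_\infty\le\frac{CJ}N\max_i\Big|\sum_jB_{i,p}(j/N)y_j\Big|\le C|y|_\infty.$$

As $\Pi$ reproduces splines, (A.11) follows from the same bounds for best spline approximation (de Boor (2001), Chapter XII).

Each B-spline is nonzero at $O(N/J)$ design points. The largest of $kN$ errors has $L^2$ norm $O\{(kN)^{1/r_2}\}$. The last display and Lemma A.1(a) therefore give (A.13).

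For $|x-x'|\ge1/(J+1)$, (A.12) follows from (A.11). Otherwise let $P$ be the Taylor polynomial of $f$ at $x$ of degree $\lceil\nu\rceil-1$. On the knot intervals meeting the segment from $x$ to $x'$, the continuous spline $\Pi f-P$ is bounded by $CJ^{-\nu}|f|_\nu$. By Markov's inequality for polynomials, its derivative there is bounded by $CJ^{1-\nu}|f|_\nu$. The increment of $f-P$ is at most $C|x-x'|^\nu|f|_\nu$. Adding the two increments proves (A.12). ∎

### A.2 Proof of Theorem 2

The first and third terms of (3.1) contribute $O(e_n)$, by (A.11) and (A.13). Put $D=\Pi S_n-S_n$ and choose $j_0$ with $J\le2^{j_0}<2J$. By continuity,

$$\|D\|_\infty\le\max_x|D(x_{(j_0)})|+\sum_{j>j_0}\max_x|D(x_{(j)})-D(x_{(j-1)})|.$$

The maximum at level $j\ge j_0$ involves at most $2^j+1$ variables of the form $\ell S_n$. By (A.11) and (A.12), each satisfies (A.5) with $\delta=CJ^{-\nu}2^{-(j-j_0)\nu_1}$. Lemma A.1(a), applied to the summands $P_s\ell S_n$, bounds the expected maximum by

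$$CJ^{-\nu}2^{-(j-j_0)\nu_1}n^H\big(j^{1/2}+j2^{j/r}n^{-\rho}\big).$$

Since $\nu_1>1/r$, summation yields

$$n^{-1}\mathbb E\|D\|_\infty\le Cn^{H-1}J^{-\nu}\log^{1/2}J+Cn^{H-1-\rho}J^{1/r-\nu}\log J.$$

The first term is $O(e_n)$. Assumption (A6) implies $J\ge n^{(H-h)/\nu}$ for large $n$. The second term is therefore at most

$$Cn^{h-1-\rho+(H-h)/(r\nu)}\log n\le Cn^{h-1-\kappa}\log n.\qquad∎$$

### A.3 Proofs of Theorem 1 and Corollary 1

Put $W_n=S_n/v_n$, so that $T_n=\|W_n\|_\infty$. By (A.1) and (A4), $\|S_n(x)\|_r\le Cn$ and

$$|v_n(x)-v_n(x')|\le\|S_n(x)-S_n(x')\|_r\le Cn|x-x'|^{\nu_1}.$$

Hence $\|W_n(x)-W_n(x')\|_r\le Cn^2|x-x'|^{\nu_1}$. The same bound holds for $\varphi_n$, which is Gaussian with the same covariance.

Let $j_n$ be the least integer with $2^{-j_n(\nu_1-1/r)}\le n^{-4}$, and let $\mathbb D_n=\{i2^{-j_n}:0\le i\le2^{j_n}\}$. This grid has polynomially many points. By (A.2), for both $|W_n|$ and $|\varphi_n|$, the supremum exceeds the maximum over $\mathbb D_n$ by an amount with expectation at most $Cn^{-2}$. The excess is thus at most $1/n$ outside an event of probability $C/n$.

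It follows that $\mathbb E\|\varphi_n\|_\infty\le C\log^{1/2}n$. Markov's inequality and Lemma A.1(b) give

$$Q_{n,1-\alpha}=O(\log^{1/2}n),\qquad\sup_z\mathbb P\big(\big|\|\varphi_n\|_\infty-z\big|\le\epsilon\big)\le C\epsilon\log^{1/2}n. \tag{A.14}$$

Assumption (A5) has not been used so far.

Now apply Lemma A.4 to $X_s=\{\pm P_sS_n(x)/v_n(x)\}_{x\in\mathbb D_n}$. By (A.4) one may take $\Lambda=Cn^{-\kappa}\log n$. Together with (A.14), this bounds the distance in Theorem 1 by

$$Cn^{-\kappa/4}\log^{9/4}n+Cn^{-1}\log^{1/2}n\le Cn^{-\kappa/5}.$$

By Theorem 2 and (A4), replacing $\bar m$ by $\hat m$ changes $T_n$ by $o_p(\log^{-1/2}n)$. Corollary 1 then follows from Theorem 1 and (A.14). ∎

### A.4 Proof of Theorem 3

Choose $r'>r$ and $\nu'>\nu$ with $r'<2+2(H-h)/\nu'$. Let all scores be i.i.d. and symmetric, with variance one and $\mathbb P(|\zeta|>u)\asymp u^{-r'}$ as $u\to\infty$. Then (A3) holds.

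Give the component $\phi_0\equiv1$ the Wold coefficients of standard fractional Gaussian noise with Hurst index $h$. Its partial sums have standard deviation $n^h$, so $v_n(x)\ge n^h$.

For $i\ge1$, put $n_i=2^{i^2}$ and $K_i=\lceil n_i^{(H-h)/\nu'}\rceil$. Divide $(2^{-i},2^{1-i})$ into $K_i$ intervals of length $w_i=2^{-i}/K_i$, with midpoints $x_{ik}$. Fix a smooth $\phi$ supported in $(-1/2,1/2)$ with $\phi(0)=1$ and $\int\phi=0$. Add the components and coefficients

$$\phi_{ik}(x)=n_i^{h-H}\phi\{(x-x_{ik})/w_i\},\qquad a_{s,ik}=n_i^{H-3/2}\,1\{0\le s<n_i\}.$$

All components are orthogonal. Rescaling them would give $\sum_sa_{s,ik}^2=1$ without changing the process.

By Young's inequality, a sum of $L$ consecutive filtered scores of component $(i,k)$ has standard deviation at most

$$\min(Ln_i^{H-1},\ L^{1/2}n_i^{H-1/2})\le L^H.$$

The supports are disjoint, so the $i$-th family contributes to $|S_L|_\nu$ at most

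$$CL^Hn_i^{h-H}w_i^{-\nu}\le CL^H2^{i\nu}n_i^{-(H-h)(1-\nu/\nu')}.$$

This is summable in $i$. Hence $|S_L|_\nu\le CL^H$, and (A4) holds.

Let $n=n_i$. Then $v_n(x_{ik})\le\sqrt2\,n^h$ and $S_n(x_{ik})=n^h(U_0+U_k)$, where $\operatorname{Var}U_0=1$ and $U_1,\dots,U_{K_i}$ are i.i.d. Each $U_k$, $k\ge1$, is a finite weighted sum of independent symmetric scores. The scores at times $1\le s\le n/2$ have weights $n^{-3/2}(n-s+1)\ge n^{-1/2}/2$. Lévy's inequality gives, for large $i$,

$$\mathbb P(|U_k|>\log n)\ge\tfrac12\mathbb P\Big(\max_{1\le s\le n/2}|\zeta_{s,ik}|>2n^{1/2}\log n\Big)\ge cn^{1-r'/2}\log^{-r'}n.$$

By the choice of $r'$ and $\nu'$, $K_i$ times the right side diverges. Thus $\max_{k\ge1}|U_k|>\log n$ with probability tending to one, and on that event $T_n\ge(\log n-|U_0|)/\sqrt2$. Since $Q_{n,1-\alpha}=O(\log^{1/2}n)$ by (A.14), the coverage tends to zero along $(n_i)$. ∎

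### A.5 Proof of Proposition 1

Let $v_{nk}$ be the standard deviation of the $n$-th partial sum of the $k$-th filtered score. Then $0<v_{nk}\le n$ and $v_n^2(x)=\sum_kv_{nk}^2\phi_k^2(x)$.

In (3.2), $g_L=\sum_kg_{Lk}\phi_k$ with $\|g_{Lk}\|_2\le\min(v_{nk},2L)$. Each $g_{Lk}$ involves only one score sequence, so (A.6) holds for it with $C_1=\sup_k\|\zeta_{0k}\|_r$. For any integer $K\ge0$, the Cauchy–Schwarz inequality gives

$$\frac{|\mathcal T_Lg_L(x)|}{v_n(x)}\le\Big\{\sum_{k\le K}\frac{|\mathcal T_Lg_{Lk}|^2}{v_{nk}^2}\Big\}^{1/2}+Cn^{-1/2}\sum_{k>K}\|\phi_k\|_\infty|\mathcal T_Lg_{Lk}|.$$

With $u=Ln^{-1/2}$, the right side has $L^r(\mathbb Z\times\Omega)$ norm at most

$$CL^{-\rho}\{K^{1/2}+u(K+1)^{-1/(2\omega)}\}.$$

For $K=\lfloor u^{2\omega/(1+\omega)}\rfloor$ this is at most $CL^{-\rho}\min\{u,u^{\omega/(1+\omega)}\}$. So (A.7) holds with $1/(r\nu)$ replaced by $\omega/(1+\omega)$, and (A.4) follows with the stated $\kappa$.

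The bounds on $S_n(x)$ and its increments used in Section A.3 follow directly from Minkowski's inequality. In Section A.2, the bound on $D$ is replaced by

$$n^{-1}\mathbb E\|D\|_\infty\le Cn^{-1}J^{-\nu}\sum_kv_{nk}|\phi_k|_\nu\le CJ^{-\nu}.$$

The remaining steps are unchanged. ∎

### A.6 Proof of Proposition 2

Suppose that such intervals exist. Start with the spectral density $f_1\equiv1$ and with $\epsilon_1=1$.

Given $f_j$ and $\epsilon_j$, let $\mathbb P_j$ be the law with spectral density $f_j$ and an independent $N(0,\epsilon_j^2)$ mean. For each fixed nonzero mean, the assumed properties imply $\limsup_n\mathbb P(0\in I_n)\le\alpha$. By Fatou's lemma, there is $n_j\ge j$ with $\mathbb P_j(0\in I_{n_j})\le\alpha+1/j$.

Put $f_{j+1}=f_j+\epsilon_j^2(2w_j)^{-1}1_{[-w_j,w_j]}$. As $w_j\to0$, the covariance matrix of $n_j$ observations under $f_{j+1}$ tends to the nonsingular covariance matrix under $\mathbb P_j$. One can therefore choose $w_j>0$ and $0<\epsilon_{j+1}\le\epsilon_j/2$ with the following property. For every spectral density $f\ge f_{j+1}$ with $\int(f-f_{j+1})\le2\epsilon_{j+1}^2$, the centered Gaussian law of $n_j$ observations is within $1/j$ of that under $\mathbb P_j$ in total variation.

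The limit $f=\lim_jf_j$ meets these requirements for every $j$. Under $f$ and $m=0$, one has $\mathbb P(0\in I_{n_j})\le\alpha+2/j$. Since $\alpha<1-\alpha$, this contradicts the assumed coverage. ∎

### A.7 Proof of Theorem 4

Call a quantity *negligible* if it is $O_p(n^{-c})$ for some $c>0$. Multiplication by a fixed power of $B$ preserves negligibility. Also, $B^{-\chi}\log^kn\to0$ for every $k$.

Fix $b\in\{B,2B\}$. Define $\delta_i$ and $\tilde G_b$ like $\hat\delta_{i,b}$ and $\hat G_b$, with $\xi_t$ in place of $\hat\eta_t-\hat m$. Put $\bar\xi=S_n/n$.

*Step 1: the unobserved curves.* Truncate (1.2) to $s<u=\lceil n^{1/2}\rceil$. By (A7), this changes $\delta_i(x)$ by at most $Cb^{1/2}u^{-\chi/2}$ in $L^2$. By (A.1), both versions have $L^r$ norm at most $Cb^{1/2}$.

Truncated blocks whose indices lie in one residue class modulo $u$ are independent. For independent centered $V_i$ and $a=\min(r/2,2)$, von Bahr and Esseen (1965) give $\mathbb E|\sum V_i|^a\le2\sum\mathbb E|V_i|^a$. Applying this in each class yields, for some $c_1>0$,

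$$\sup_{x,x'}\mathbb E|\tilde G_b(x,x')-G_b(x,x')|\le Cb\{u^{-\chi/2}+(u/l)^{1-1/a}\}\le Cn^{-c_1}.$$

After decreasing $c_1$, one also has $\sup_x\mathbb E|\bar\xi(x)|\le Cn^{\bar d-1/2}\le Cn^{-c_1}$.

On a dyadic grid with $2^j\asymp n^{c_1/4}$, both maximal errors are negligible by a union bound. By (A.2), $\mathbb E\|\xi_t\|_\infty^2\le C$, and $\sup_x|\xi_t(x)-\xi_t(x_{(j)})|$ has $L^2$ norm $O(n^{-c})$. The Cauchy–Schwarz inequality then shows that $\|\tilde G_b-G_b\|_\infty$ and $\|\bar\xi\|_\infty$ are negligible.

*Step 2: smoothing.* Put $D_t=\Pi\xi_t-\xi_t+\Pi\boldsymbol\varepsilon_t$, with average $\bar D$. Then $\hat\eta_t-\hat m=\xi_t+D_t-\bar D-\bar\xi$. By (A.2), (A.11), (A.13) with $k=1$, and the range of $J$ in (A7), $\max_t\mathbb E\|D_t\|_\infty^2=O(n^{-c})$. Hence

$$l^{-1}\sum_i\|\hat\delta_{i,b}-\delta_i\|_\infty^2\le Cb\Big(n^{-1}\sum_t\|D_t\|_\infty^2+\|\bar\xi\|_\infty^2\Big)$$

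is negligible. By Step 1 and the Cauchy–Schwarz inequality, so is $\|\hat G_b-G_b\|_\infty$.

*Step 3: the variance.* Since $b^{2d(x)}\ge1/b$, Step 2 and (A7) give

$$\hat G_b(x,x)=b^{2d(x)}\Gamma(x,x)\{1+O_p(B^{-\chi})\}$$

uniformly in $x$. In particular, the band is well defined with probability tending to one. It follows that $\|\hat d-d\|_\infty=O_p(B^{-\chi})$ and

$$\sup_x|\hat V_n(x)/G_n(x,x)-1|=O_p(B^{-\chi}\log n). \tag{A.15}$$

*Step 4: the percentile.* Let $\varrho_b$ be the correlation function of $S_b$, and write $[x]=\lfloor nx\rfloor/n$. By Step 2, the conditional covariance of $\hat\varphi([x])$ and $\hat\varphi([x'])$ differs from $\varrho_B([x],[x'])$ by a uniformly negligible amount. By the increment bound in Section A.3, the latter is within $CB^2n^{-\nu_1}$ of $\varrho_B(x,x')$. By (A7), $\|\varrho_B-\varrho_n\|_\infty\le CB^{-\chi}$.

As $x$ runs over $\mathbb D_n$, $[x]$ takes every value $k/n$. Lemma A.1(c) on $\mathbb D_n$ and the discretization in Section A.3 show that the conditional law of $\max_k|\hat\varphi(k/n)|$ is within $o_p(1)$ of the law of $\|\varphi_n\|_\infty$ in Kolmogorov distance. Thus, for every small $\epsilon>0$, with probability tending to one,

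$$Q_{n,1-\alpha-\epsilon}\le\hat Q_{1-\alpha}\le Q_{n,1-\alpha+\epsilon}.$$

These quantiles are $O(\log^{1/2}n)$, so the relative error (A.15) changes them by $o_p(\log^{-1/2}n)$. By Theorems 1 and 2 and (A.14), all limit points of the coverage lie in $[1-\alpha-\epsilon,1-\alpha+\epsilon]$. Let $\epsilon\to0$. ∎
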